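# Short proofs for the LP based heuristics for the multiple knapsack problem with assignment restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl and Foldnes described the extreme points of the linear relaxation of the multiple knapsack problem with assignment restrictions, and proved bounds for two rounding heuristics. We obtain all three parts of their structure theorem from one chain of rank inequalities, and deduce their deterministic bound. We then replace their analysis of randomized rounding by the computation of one elementary expectation. When profits equal weights and every capacity is at least $\alpha$ times the largest weight, for a positive integer $\alpha$, the expected value is at least $1-3/(2\alpha+2)$ times the LP optimum. This exceeds their approximate bound and needs no normal approximation.

**Keywords:** Multiple knapsack problem, extreme points, randomized rounding.

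## Introduction

An instance of the *Multiple Knapsack Problem with Assignment Restrictions* (MKARP) consists of items $N=\{1,\dots,n\}$, knapsacks $M=\{1,\dots,m\}$ and a bipartite graph $G=(N\cup M,E)$. Item $i$ has weight $w_i>0$ and profit $p_i>0$, and may only be placed in a knapsack from its neighbourhood $A_i$. Knapsack $j$ has capacity $c_j>0$ and neighbourhood $B_j$. One seeks a packing of largest profit. We assume that $E\neq\emptyset$ and that $w_i\le c_j$ for every edge $ij$. We write $w_{\max}$ for the largest weight and $c_{\min}$ for the smallest capacity.

Dawande et al. (2000) [4] gave $1/2$-approximation algorithms for the case $p_i=w_i$, and Nutov, Beniaminy and Yuster (2006) [9] reached $1-1/e$ for general profits. Miyazaki, Morimoto and Okabe (2015) [8] studied instances whose items are small relative to the knapsacks.

Our subject is the paper of Dahl and Foldnes (2006) [3]. Its central result, Theorem 5, says that the fractional edges of an extreme point of the linear relaxation form a forest with at most one slack node in each tree. Its other two theorems, 8 and 9, bound the values of two heuristics called DET and RAN. We treat all three.

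The proof of the structure theorem in [3] uses three arguments: a weighted perturbation along a path, another around a cycle, and a count of tight inequalities. A second route is to rescale, add slack nodes and apply the alternating cycle argument for transportation polytopes, see Klee and Witzgall (1968) [5]. We show that the count suffices, so that no path, cycle or auxiliary graph has to be constructed. The ingredients of this proof are classical. Counting tight inequalities was used for assignment problems by Benders and van Nunen (1983) [1] and by Lenstra, Shmoys and Tardos (1990) [7], where it leaves room for one cycle per component. We combine it with the linear dependence among the rows of a bipartite incidence matrix, as is done for matchings in Lau, Ravi and Singh (2011) [6].

The larger simplification concerns RAN. For $p_i=w_i$, Theorem 9 of [3] gives the approximate performance ratio

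$$\beta(\alpha)=1-\frac1{2\alpha}-\frac1{\sqrt{2\pi\alpha}},$$

where any $\alpha$ items fit in any knapsack. Its proof assumes that all loads are approximately normal, evaluates a Gaussian integral, and estimates the variances using $\alpha w_{\max}\le c_{\min}$. Under this last condition we prove the exact and larger ratio $1-3/(2\alpha+2)$ by linearity of expectation. We have not seen this analysis of RAN elsewhere. The condition $\alpha w_{\max}\le c_{\min}$ appears in the proof in [3] but not in the statement, and we show that an exact bound $\beta(\alpha)$ fails without it.

Section 1 proves the structure theorem and two corollaries, and Section 2 proves the bounds for the heuristics. None of the proofs relies on a cited result.

## 1 Linear relaxation

For an instance $I$, the program $LP_I$ maximizes $\sum_{ij\in E}p_ix_{ij}$ over the polytope $P_r$ of all $x\in[0,1]^E$ with

$$\sum_{i\in B_j}w_ix_{ij}\le c_j\qquad j\in M,\tag{1}$$

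$$\sum_{j\in A_i}x_{ij}\le 1\qquad i\in N.\tag{2}$$

Its optimal value $v(LP_I)$ is positive, since some item can be packed. Each node of $G$ has one inequality. Given $x\in P_r$, we call a node *tight* if its inequality is an equality, and *slack* otherwise. The edges with $0<x_{ij}<1$ and their ends are called *fractional*, and together they form the *fractional graph*. The following is Theorem 5 of [3].

**Theorem 1** *Every extreme point $x$ of $P_r$ has these properties:*

> *(i) Each component of the fractional graph is a tree.*
>
> *(ii) No component has two leaves in $N$.*
>
> *(iii) No component has two slack nodes, and every leaf in $N$ is slack.*

**Proof.** Multiply (2) by $w_i$, so that $x_{ij}$ has the same coefficient at both ends of its edge. Take a component with $k$ nodes, $\tau$ of them tight, and $e$ edges. Let $Q$ be the $k\times e$ coefficient matrix of these nodes and edges, and let $Q'$ consist of its $\tau$ tight rows.

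The item rows and the knapsack rows of $Q$ have the same sum, so $\operatorname{rank}Q\le k-1$. The columns of $Q'$ are independent: if $Q'z=0$ and $z$ is extended by zeros, then $x\pm\epsilon z\in P_r$ for small $\epsilon>0$, which forces $z=0$. As the component is connected,

$$k-1\ \le\ e\ =\ \operatorname{rank}Q'\ \le\ \min\{k-1,\tau\}.\tag{3}$$

Thus $e=k-1$, which is (i), and $\tau\ge k-1$, which is the first half of (iii). At a leaf in $N$, the sum $\sum_jx_{ij}$ has exactly one non-integer term, so it is not 1. This completes (iii), and (ii) follows. $\square$

The same count bounds the size of the fractional graph. The bound on items goes back to [1] and contains Corollary 6 of [3].

**Corollary 2** *An extreme point with $t$ tight fractional knapsacks has at most $t$ fractional items and at most $2t$ fractional edges.*

**Proof.** Suppose there are $f$ fractional edges and $s$ fractional items, $a$ of them tight. A tight item is not a leaf, so $s+a\le f$. Summing $e\le\tau$ from (3) over the components gives $f\le t+a$. Hence $a\le s\le t$ and $f\le 2t$. $\square$

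Next comes Corollary 7 of [3], which we need only for the strict inequality in Theorem 4.

**Corollary 3** *Every optimal extreme point $x$ of $LP_I$ has a coordinate equal to 1.*

**Proof.** Otherwise all positive coordinates are fractional. Then every leaf of the fractional graph is slack, because its edge $ij$ has $x_{ij}<1$ and $w_ix_{ij}<c_j$. Since $x\ne0$, some component is a tree with at least two leaves, contrary to Theorem 1(iii). $\square$

## 2 LP based heuristics

Both heuristics round an optimal extreme point $x$ of $LP_I$ and then repeat on the remaining instance. We write $DET(I)$ and $RAN(I)$ for the profit packed in the first iteration. Later iterations only add items, so our bounds also hold for the final packings.

DET places item $i$ in knapsack $j$ exactly when $x_{ij}=1$. The following is Theorem 8 of [3].

**Theorem 4** *If $\hat p$ is the sum of the $\min\{m,n\}$ largest profits, then*

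$$DET(I)>v(LP_I)-\hat p.$$

**Proof.** Let $S$ be the set of fractional items. Corollary 2 gives $|S|\le m$, so

$$v(LP_I)-DET(I)=\sum_{i\in S}p_i\sum_{j\in A_i}x_{ij}\le\sum_{i\in S}p_i\le\hat p.$$

Suppose equality holds throughout. Then $|S|=\min\{m,n\}$ and all items of $S$ are tight. The fractional forest therefore has at least $2|S|$ edges and at most $|S|+m-1$, so $|S|<m$. Corollary 3 gives $|S|<n$, a contradiction. $\square$

RAN uses the randomized rounding of Raghavan and Thompson (1987) [10]. Each item $i$ independently chooses knapsack $j$ with probability $x_{ij}$, an event we write as $K_i=j$. With the remaining probability it chooses none. Each knapsack lists the items that chose it by non-increasing $p_i/w_i$, heavier items first in case of ties, and keeps the longest initial segment that fits. When $p_i=w_i$, the list is thus in order of non-increasing weight.

The idea of the analysis is to count an item that chooses $j$ at the discounted weight $w_ix_{ij}$. By (1), these discounted weights never overflow the knapsack. The discount costs little because few edges are fractional. A similar use of sparsity to bound a total variance occurs in the proof of the Shapley–Folkman–Starr theorem by Cassels (1975) [2].

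**Theorem 5** *Suppose that $p_i=w_i$ for all $i\in N$, and let $\alpha\ge1$ be an integer such that every set of at most $\alpha$ items fits in every knapsack. Then*

$$\mathbb E(RAN(I))\ge\frac{\alpha}{\alpha+1}\Bigl(1-\frac{w_{\max}}{2c_{\min}}\Bigr)v(LP_I).\tag{4}$$

*In particular, if $\alpha w_{\max}\le c_{\min}$, then*

$$\mathbb E(RAN(I))\ge\Bigl(1-\frac3{2\alpha+2}\Bigr)v(LP_I)>\Bigl(1-\frac1{2\alpha}-\frac1{\sqrt{2\pi\alpha}}\Bigr)v(LP_I).\tag{5}$$

**Proof.** Let $R_j$ be the weight kept by knapsack $j$, and put

$$Y_j=\sum_{i:\,K_i=j}w_ix_{ij}\le c_j.$$

If $j$ rejects nothing, then $R_j\ge Y_j$. Otherwise the first rejected item follows at least $\alpha$ kept items, each at least as heavy. It therefore weighs at most $R_j/\alpha$, and since it does not fit, $R_j+R_j/\alpha>c_j\ge Y_j$. In both cases $(1+1/\alpha)R_j\ge Y_j$. Summing over $j$ and taking expectations gives

$$\frac{\alpha+1}{\alpha}\,\mathbb E(RAN(I))\ge\sum_{ij\in E}w_ix_{ij}^2=v(LP_I)-\sum_{ij\in E}w_ix_{ij}(1-x_{ij}).$$

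By Corollary 2, the last sum has at most $2t$ nonzero terms, and each is at most $w_{\max}/4$. The $t$ tight fractional knapsacks are full, so $t\le v(LP_I)/c_{\min}$. This proves (4). The first inequality in (5) follows from $w_{\max}/c_{\min}\le1/\alpha$.

It remains to compare the two constants. Put $u=\sqrt\alpha$. From $u^{-2}\ge u^{-1}-1/4$ and $\sqrt{2/\pi}>3/4$ we get

$$(2\alpha+2)(1-\beta(\alpha))=1+\frac1{u^2}+\sqrt{\frac2\pi}\Bigl(u+\frac1u\Bigr)>\frac{3+3u+7/u}{4}\ge\frac{3+\sqrt{84}}4>3.\qquad\square$$

For $\alpha=20$, the ratio in (5) is $13/14\approx0.929$, while $\beta(20)\approx0.886$. A loss of order $1/\alpha$ is unavoidable. With $\alpha+1$ unit items and one knapsack of capacity just below $\alpha+1$, the best packing has ratio arbitrarily close to $1-1/(\alpha+1)$. This integrality gap also appears in [8].

We close with the two differences between the hypotheses of (5) and those stated in Theorem 9 of [3].

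First, we do not assume that every load $W^j=\sum_{i:K_i=j}w_i$ is approximately normal. In fact this assumption cannot hold at an extreme point. By Theorem 1 and Corollary 2, the fractional graph is a forest on at most $2m$ nodes, so it has fewer than $2m$ edges. Some knapsack therefore meets at most one fractional edge, and its load takes at most two values.

Second, we state the condition $\alpha w_{\max}\le c_{\min}$, which [3] uses in its variance estimate. If one assumes only that any $\alpha$ items fit, then (4) holds, but the ratio $\beta(\alpha)$ can fail. Take one knapsack of capacity $4k$, one item of weight $2k$ and $3k$ items of weight 1, with profits equal to weights. The largest admissible $\alpha$ is $2k+1$. Giving the heavy item the value $1/2$ and the others the value 1 defines an optimal extreme point. From it, RAN packs weight $3k$ or $4k$ with equal probability. Its expected ratio is $7/8$ for every $k$, whereas $\beta(2k+1)\to1$.
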